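# Approximation in Stochastic Scheduling: The Price of Knowing Few Parameters

Claude

*Autonomous unpublished manuscript*

We consider the non-preemptive scheduling of jobs with independent random processing times on identical parallel machines, without release dates, so as to minimize the expected total weighted completion time. The guarantees of Möhring, Schulz, and Uetz [1999] need only the expected processing times and a bound $\Delta$ on the squared coefficients of variation, yet they hold against an optimal policy that knows all distributions. We determine how far such guarantees can be improved if the scheduler also learns $k$ *shape parameters* per job, that is, $k$ continuous, scale-invariant real statistics of its distribution. For $\Delta\ge1$, for the best choice of parameters, and in the worst case over the number of machines, the answer is

$$(1+\Delta)^{1/(2+(1+\sqrt2)k)}$$

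up to a factor $O(\log^4(1+\Delta))$. The lower bound covers adaptive and randomized policies with unlimited computing time. The upper bound is attained by a randomized priority policy that uses $k$ truncated means. In contrast, knowing all moments does not lead below $\Omega(\sqrt\Delta)$, so the WSEPT rule is optimal among moment-based policies up to a constant factor.

Additional Key Words and Phrases: Stochastic scheduling, Lower bounds, Limited information, Priority policy, Borsuk–Ulam theorem

## 1. INTRODUCTION

The distribution of a processing time is rarely available in full. Usually it is described by a few numbers. Möhring, Schulz, and Uetz [1999, Section 2] built this restriction into their notion of approximation: their algorithms see only means and a bound on the variability, while the benchmark sees everything. We ask which further numbers would help, and how much each of them is worth.

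*The model.* Jobs $J=\{1,\dots,n\}$ with weights $w_j\ge0$ are available at time zero and must be processed without interruption on $m$ identical machines. Their processing times $\boldsymbol p_j\ge0$ are independent, have means $\mu_j>0$, and satisfy $\mathrm{Var}[\boldsymbol p_j]\le\Delta\mu_j^2$. Throughout, $D:=1+\Delta\ge2$. A job of length zero needs a free machine and releases it at once.

Policies are non-anticipative. They may react to what they have observed, leave machines idle, and use random bits. We write $\boldsymbol S_j$ and $\boldsymbol C_j$ for start and completion times, and $Z^{OPT}$ for the minimum of $\sum_jw_jE[\boldsymbol C_j]$ over all policies. A *priority policy* fixes a list of the jobs and starts the next one whenever a machine is free. WSEPT sorts by nonincreasing $\rho_j:=w_j/\mu_j$.

*Related work.* Möhring, Schulz, and Uetz [1999] proved a guarantee of $1+D(m-1)/(2m)$ for WSEPT, and Jäger and Skutella [2018] reduced the coefficient of $D$. Recently, von Aspern, Schulz, and Vairo [2026] obtained $O(\sqrt D)$. This matches the example for WSEPT of Cheung, Fischer, Matuschke, and Megow [2014]. Eberle, Fischer, Matuschke, and Megow [2019] proved a lower bound of $\Omega(D^{1/4})$ for index policies. These lower bounds restrict the form of the policy, whereas our main bound restricts only its information. For unit weights and known distributions, there are guarantees that do not depend on $D$; see [Im et al. 2015] and, for Bernoulli jobs, [Gupta et al. 2023; Hwang 2026].

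Distributions with equal moments have been used to prove lower bounds for other optimization problems [Cristi et al. 2026; Megow et al. 2026]. The use of the Borsuk–Ulam theorem against continuous measurements comes from approximation theory [DeVore et al. 1989]. Truncated means are a standard tool in stochastic packing [Dean et al. 2008].

*Results.* Let $r=D^{1/(2+(1+\sqrt2)k)}$. Whichever $k$ shape parameters are supplied along with the mean, no scheduler has a guarantee below $r/400$ (Theorem 3.1). With $k$ suitable truncated means, a randomized priority policy achieves $O(r\log^4D)$ (Theorem 4.2). For $k=0,1,2$, the optimal exponent of $D$ is thus $0.5$, $0.226\ldots$, and $0.146\ldots$.

For fixed $k\ge1$, a priority policy must be randomized to reach this exponent, since deterministic lists lose $\Omega(D^{1/(2k+2)})$. For $k$ continuous statistics that need not be scale-invariant, every scheduler loses $\Omega(D^{1/(3k+2)})$ (Theorem 3.2). Hence a constant guarantee requires $\Omega(\log D)$ continuous statistics per job.

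Moments are far less useful than truncated means. Given all moments, every scheduler still loses $\sqrt D/52$. If $\boldsymbol p_j\le D\mu_j$ for all jobs and the first $k\ge1$ moments are given, the best guarantee is $1+\sqrt D/k$, up to a factor $O(\log^4D)$ (Theorems 3.3 and 4.3).

All lower bounds use a number of machines that is large in terms of $D$. The upper bounds hold for every $m$. All hidden constants are absolute.

*Organization of the paper.* Section 2 defines the information model. Section 3 contains the lower bounds, and Section 4 the policy that matches them. Section 5 lists open questions.

## 2. SCHEDULERS WITH LIMITED INFORMATION

Let $\mathcal P_D$ be the set of distributions on $[0,\infty)$ with finite mean $\mu>0$ and second moment at most $D\mu^2$. It contains every distribution of mean $\mu$ supported on $[0,D\mu]$.

A *summary* is a map $\chi$ defined on $\mathcal P_D$. A *scheduler* for $\chi$ receives $m$, $D$, and the weight, mean, and summary of each job. From these data it selects a policy. Its *guarantee* is the supremum, over all instances with distributions in $\mathcal P_D$, of the expected cost of this policy divided by $Z^{OPT}$.

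We say that $\chi:\mathcal P_D\to\mathbb R^k$ consists of *$k$ continuous statistics* if, among distributions supported on any fixed finite set, it depends continuously on the probabilities. The statistics are *shape parameters* if, in addition, $\boldsymbol p$ and $c\boldsymbol p$ have the same summary for all $c>0$. Examples are the coefficient of variation and $E[f(\boldsymbol p/\mu)]$ for bounded continuous $f$. The summary may depend on $D$.

We use three basic facts. First, $\boldsymbol S_j$ is independent of $\boldsymbol p_j$ under every policy.

Second, the *truncated mean* $\tau_j(t):=E[\min\{\boldsymbol p_j,t\}]$ is concave and nondecreasing, so $\tau_j(t)/t$ is nonincreasing. The inequality $\min\{p,s\}\ge p-p^2/(4s)$ gives $\tau_j(D\mu_j/2)\ge\mu_j/2$. Therefore

$$\min\{t/D,\ \mu_j/2\}\ \le\ \tau_j(t)\ \le\ \mu_j. \tag{1}$$

In particular, $\tau_j(t)\ge\mu_j/D$ for $t\ge\mu_j$.

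Third, number the jobs in WSEPT order. By [Möhring et al. 1999, Corollary 4.3],

$$Z^{OPT}\ \ge\ \frac1m\sum_jw_j\sum_{i\le j}\mu_i-\frac{(\Delta-1)(m-1)}{2m}\sum_jw_j\mu_j .$$

Since $\sum_jw_j\mu_j\le Z^{OPT}$, this implies

$$\frac1m\sum_{i,j}\mu_i\mu_j\min\{\rho_i,\rho_j\}\ \le\ 2D\,Z^{OPT}. \tag{2}$$

## 3. LOWER BOUNDS ON THE PERFORMANCE GUARANTEE

### 3.1 Hard instances from indistinguishable distributions

Fix a summary. Two distributions $F,G\in\mathcal P_D$ are *$(\theta,\sigma)$-twins at scale $t$* if they have the same mean and the same summary, if $q:=F(\{t\})>0$ and $G(\{t\})=0$, and if both satisfy

$$\Pr[\boldsymbol p>t]\le q/\theta\qquad\text{and}\qquad E[\boldsymbol p\,\mathbf 1\{\boldsymbol p<t\}]\le\sigma qt .$$

We hide a few $F$-jobs among many $G$-jobs and provide slightly too few machines. An informed policy postpones just the $F$-jobs, which the scheduler cannot identify. So far, the idea resembles the examples of [Cheung et al. 2014; Im et al. 2015].

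If $\sigma$ is large, however, the informed policy is slowed down by the short realizations of the $G$-jobs. We therefore add a larger class of jobs, whose machines it can borrow by briefly delaying the $F$-jobs of that class. The new class borrows from a third one, and so on. This cascade is the source of the constant $1+\sqrt2$.

LEMMA 3.1. *For $c=0,\dots,L$, let $F_c,G_c$ be $(\theta_c,\sigma_c)$-twins at a common scale $t$, with mean $\eta_ct$, where $\theta_0\ge\dots\ge\theta_L\ge2$. Put*

$$\theta_{L+1}=1,\qquad\phi_0=1,\qquad\phi_c=\theta_1\cdots\theta_c,\qquad B_c=\sum_{d=c}^L\phi_d\theta_d\sigma_d .$$

*Then every scheduler has guarantee at least $1/(4\Gamma)$, where*

$$\Gamma=\frac2{\theta_0}+\sum_{c=0}^L\Big(\phi_c\eta_c+\frac{6B_c}{\theta_{c+1}}\Big).$$

PROOF. Measure time in units of $t$, and let $q_c=F_c(\{1\})$. A job is *short* if $\boldsymbol p_j<1$ and *long* if $\boldsymbol p_j\ge1$. A long job with $\boldsymbol p_j=1$ is a *unit job*.

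We let a parameter $N$ tend to infinity. Class $c$ consists of $\lceil N\phi_c\theta_c/q_c\rceil$ jobs of weight $q_c/(N\theta_c)$ each. Independently, each of them receives the distribution $F_c$ with probability $1/\theta_c$, and $G_c$ otherwise. Call the two resulting sets of jobs $\mathcal F_c$ and $\mathcal G_c$. As in Yao's principle [Yao 1977], all probabilities below include this choice. Let $\ell$ be the expected number of long jobs, and set $m=\lfloor\ell-N/2\rfloor$.

*The cost of the scheduler.* Its input does not depend on the random choice. It therefore runs a single policy on independent processing times drawn from the mixtures. These satisfy $\Pr[\boldsymbol p_j\ge1]\le2q_c/\theta_c=2Nw_j$ in class $c$. At most $m$ long jobs start before time 1, so

$$2N\sum_jw_j\Pr[\boldsymbol S_j\ge1]\ \ge\ \sum_j\Pr[\boldsymbol p_j\ge1,\ \boldsymbol S_j\ge1]\ \ge\ \ell-m\ \ge\ N/2 .$$

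Its expected cost is thus at least $1/4$. It remains to show that $E[Z^{OPT}]\le\Gamma+o(1)$.

*An informed policy.* For $c=L,L-1,\dots,0$, append to a priority list first $\mathcal G_c$ and then $\mathcal F_{c+1}$, where $\mathcal F_{L+1}=\emptyset$. Finally, append $\mathcal F_0$. By the inequalities of Chebyshev and Kolmogorov, the following statements hold together with probability $1-o(1)$.

- The number of long jobs is $m+N/2+o(N)$.
- For each $c$, we have $|\mathcal F_c|=N\phi_c/q_c+o(N)$.
- For each $c$ and uniformly in $y$, the last $y$ jobs of $\mathcal F_c$ include $q_cy+o(N)$ unit jobs.
- For each $c$, the short jobs of classes $c,\dots,L$ have total length at most $NB_c+o(N)$.

The total weight is bounded, and every start time is at most $\frac1m\sum_j\boldsymbol p_j$, whose second moment is bounded. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $E[\sum_jw_j\boldsymbol S_j]$. So assume that the four statements hold.

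Consider a time at which some job outside $\mathcal F_0$ is still waiting, and let $y_d$ be the number of waiting jobs of $\mathcal F_d$. All machines are busy, and the $N+o(N)$ unit jobs of $\mathcal F_0$ have not started. The number of machines working on short jobs is at least $m$ minus the number of long jobs started. For large $N$, this is at least

$$N/3+\sum_{d=1}^Lq_dy_d . \tag{3}$$

Moreover, while a job of $\mathcal G_c\cup\mathcal F_{c+1}$ is waiting, only jobs of classes $c,\dots,L$ have been started. We now bound the weighted start times of each block, omitting terms $o(1)$.

While a job of $\mathcal G_c$ waits, (3) is at least $N\phi_{c+1}/3$. For $c<L$ this holds because all of $\mathcal F_{c+1}$ is waiting. For $c=L\ge1$, all of $\mathcal F_L$ is waiting and $\phi_{L+1}=\phi_L$. For $c=L=0$ we have $\phi_1=1$. Hence all jobs of $\mathcal G_c$ start by time $3B_c/\phi_{c+1}$. Their weight is at most $\phi_c$, so they contribute at most $3B_c/\theta_{c+1}$.

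For $c<L$, the sum of the start times in $\mathcal F_{c+1}$ is the integral of $y_{c+1}$ over time. By (3), it is at most $(NB_c+o(N))/q_{c+1}$. So $\mathcal F_{c+1}$ contributes at most $B_c/\theta_{c+1}$.

Finally, let $\Sigma=\phi_0+\dots+\phi_L\ge1$. Until the last job starts, at least $N(\Sigma-\frac12)-o(N)$ machines work on jobs of length at most 1. These jobs have total length at most $N(\Sigma+B_0)+o(N)$. So all jobs start by time $2+2B_0$. As $\mathcal F_0$ has weight $1/\theta_0$, it contributes at most $2/\theta_0+2B_0/\theta_1$.

Adding these bounds and $\sum_jw_j\mu_j=\sum_c\phi_c\eta_c+o(1)$ gives at most $\Gamma+o(1)$. □

For a single pair of twins with mean 1, the lemma gives

$$\Gamma=2/\theta+1/t+6\theta\sigma. \tag{4}$$

### 3.2 Continuous statistics

We use the Borsuk–Ulam theorem [Borsuk 1933] in the following form. Every continuous map from the boundary of $[0,1]^{k+1}$ to $\mathbb R^k$ takes the same value at some pair of points $x$ and $\mathbf 1-x$.

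LEMMA 3.2. *Let $r\ge2$, $2\le h\le\Lambda/2$, and $D=r^2\Lambda^k$. For any $k$ continuous statistics, there are two distributions on $[0,D]$ with mean 1 that are*

(i) *$(r/6,\,0)$-twins at scale $r$, or*

(ii) *$(h/6,\,3h/\Lambda)$-twins at some scale $t\ge r^2\Lambda/h$.*

PROOF. Define points $s_0<t_0<s_1<\dots<t_k<s_{k+1}=D$ by

$$s_0=0,\qquad t_0=r,\qquad s_i=r^2\Lambda^{i-1},\qquad t_i=s_{i+1}/h\qquad(i\ge1).$$

Put $q_{k+1}=1/(4D)$, and define $q_k,\dots,q_0$ by $q_it_i=q_{i+1}s_{i+1}$. Then $q_kt_k=1/4$ and $q_1=q_0/r$. For $1\le i\le k$,

$$q_{i+1}=q_i/h,\qquad q_{i-1}t_{i-1}=q_is_i=(h/\Lambda)\,q_it_i\le q_it_i/2 .$$

For $x=(x_0,\dots,x_k)\in[0,1]^{k+1}$, let $F_x$ put mass $x_iq_i$ on $t_i$ and mass $(1-x_i)q_i$ on $s_i$, for $i=0,\dots,k$. These masses add up to at most $2q_0\le1/4$ and contribute at most $1/2$ to the mean. Put on $D$ the mass that makes the mean equal to 1, which is at most $1/D=4q_{k+1}$. Put the remaining mass on 0.

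The map $x\mapsto\chi(F_x)$ is continuous. Hence $F_x$ and $F_{\mathbf 1-x}$ have the same summary for some boundary point $x$. Exchanging them if necessary, we have $x_i=1$ for some $i$. Then $F_x(\{t_i\})=q_i$ and $F_{\mathbf 1-x}(\{t_i\})=0$. Both distributions satisfy

$$\Pr[\boldsymbol p>t_i]\le2q_{i+1}+4q_{k+1}\le6q_{i+1},\qquad E[\boldsymbol p\,\mathbf 1\{\boldsymbol p<t_i\}]\le3q_is_i .$$

This is (i) if $i=0$, and (ii) otherwise. □

THEOREM 3.1. *For any $k\ge0$ shape parameters, every scheduler has guarantee at least*

$$\tfrac1{400}\,D^{1/(2+(1+\sqrt2)k)},$$

*even on instances with $\boldsymbol p_j\le D\mu_j$ for all $j$.*

PROOF. Let $r=D^{1/(2+(1+\sqrt2)k)}$ and $\Lambda=r^{1+\sqrt2}$, so that $D=r^2\Lambda^k$. We may assume $r\ge400$. Put $\alpha=2-\sqrt2$ and $h_c=r^{\alpha^c}$, and let $L$ be the last index with $h_L\ge12$. Apply Lemma 3.2 with $h=h_c$ for each $c=0,\dots,L$. If alternative (i) ever occurs, then (4) gives $\Gamma=13/r$, and we are done.

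Otherwise we obtain twins with $\theta_c=h_c/6$ and $\sigma_c=3h_c/\Lambda$. Since the summary is scale-invariant, we may rescale all pairs to scale 1. Their means become $\eta_c\le h_c/(r^2\Lambda)\le1/\Lambda$. From $\alpha/(1-\alpha)=\sqrt2$ we get, for $c\le L$,

$$\phi_c=6^{-c}(r/h_c)^{\sqrt2},\qquad\phi_c\eta_c\le\frac{6^{-c}}r,\qquad\phi_c\theta_c\sigma_c=\frac{6^{-c}h_c^{2-\sqrt2}}{2r}=\frac{6^{-c}h_{c+1}}{2r}.$$

Thus $B_c\le6^{-c}h_{c+1}/r$. Also $h_{c+1}/\theta_{c+1}\le12$ for every $c$, including $c=L$. Therefore

$$\Gamma\le\frac{12}r+\frac{1+72}r\sum_{c\ge0}6^{-c}<\frac{100}r ,$$

and Lemma 3.1 completes the proof. □

THEOREM 3.2. *Consider any $k\ge0$ continuous statistics, not necessarily scale-invariant.*

(a) *Every scheduler has guarantee at least $D^{1/(3k+2)}/64$.*

(b) *Every scheduler that selects deterministic priority policies has guarantee at least $D^{1/(2k+2)}/86$.*

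PROOF. (a) Let $r=D^{1/(3k+2)}$, and assume $r\ge64$. Apply Lemma 3.2 with $\Lambda=r^3$ and $h=r$. Either alternative yields $(r/6,3/r^2)$-twins at a scale $t\ge r$. By (4), $\Gamma\le16/r$.

(b) Let $r=D^{1/(2k+2)}$, and assume $r\ge86$. Lemma 3.2 with $\Lambda=r^2$ and $h=r$ yields $(r/6,3/r)$-twins $F,G$ at a scale $t\ge r$. Measure time in units of $t$, so that their mean is at most $1/r$, and let $q=F(\{1\})$.

Take $2n'$ jobs of weight 1, where $n'\to\infty$. Put $N=qn'$ and $m=\lfloor(1-6/r)N\rfloor$. Assign $F$ to the first half of the scheduler's list and $G$ to the second half. With probability $1-o(1)$, the first half contains at least $m$ unit jobs, and then no job of the second half starts before time 1. So the list costs at least $(1-o(1))n'$.

Now consider the reversed list. As in Lemma 3.1, we may assume that all counts are within $o(N)$ of their expectations, and we omit these errors. There are $N$ unit jobs and at most $12N/r$ other long jobs. The short jobs have total length at most $6N/r$. So all jobs start by time $(1+6/r)/(1-18/r)<2$.

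While $y\geq1$ jobs are waiting, at least $y/2$ of them are $F$-jobs. Hence at least $qy/2-18N/r$ machines work on short jobs. Integration over time gives

$$\frac q2\sum_j\boldsymbol S_j\le\frac{6N}r+2\cdot\frac{18N}r .$$

Thus $Z^{OPT}\le(84+2+o(1))\,n'/r$. □

### 3.3 Moments

For moments, twins can be written down explicitly. We adapt two classical constructions: an indeterminate moment problem on a geometric grid, and quadrature at Chebyshev points.

THEOREM 3.3. (a) *Every scheduler that is given all moments has guarantee at least $\sqrt D/52$, even on instances in which all moments are finite.*

(b) *Every scheduler that is given the first $k\ge1$ moments has guarantee at least $\sqrt D/(52k)$, even on instances with $\boldsymbol p_j\le D\mu_j$ for all $j$.*

PROOF. Let $t=\sqrt D$ in (a) and $t=\sqrt D/k$ in (b). We may assume $t\ge52$. We shall find points $t=x_0<x_1<\cdots$ and numbers $\gamma_i>0$ such that

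$$\sum_i\gamma_i=2,\qquad\sum_i(-1)^i\gamma_iP(x_i)=0 \tag{5}$$

for all polynomials $P$ in (a), and for all polynomials of degree less than $k$ in (b).

Let $F$ have mass $\gamma_i/x_i$ at $x_i$ for even $i$, and let $G$ have this mass for odd $i$. The remaining mass is at 0. By (5), both have mean 1, and the required moments agree. With $q=\gamma_0/t$, we shall check that both lie in $\mathcal P_D$ and satisfy $\Pr[\boldsymbol p>t]\le6q/t$. They are then $(t/6,0)$-twins at scale $t$, and (4) gives $\Gamma=13/t$.

(a) The entire function $g(z)=\prod_{l\ge0}(1+2^{-l}z)=\sum_ic_iz^i$ has positive coefficients and vanishes at $-1,-2,-4,\dots$. Hence (5) holds for

$$\gamma_i=2c_i/g(1),\qquad x_i=t+(D-t)(2^i-1)/2 .$$

Since $g(2)=3g(1)$, the sum of $\gamma_i2^i$ over either parity class is 3. So both second moments equal $D$. Moreover, $g(1)\le2e<6$ gives $\gamma_0>1/3$. Thus $\Pr[\boldsymbol p>t]\le1/x_1\le2/D\le6q/t$.

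(b) For $i=0,\dots,k$, take $x_i=t+(D-t)\sin^2(i\pi/(2k))\le D$. Let $\gamma_0=\gamma_k=1/k$, and $\gamma_i=2/k$ otherwise. The point $x_i$ is an affine function of $\cos(i\pi/k)$, so (5) follows from

$$\sum_{i=0}^{2k-1}(-1)^i\cos(li\pi/k)=0\qquad(0\le l<k).$$

Since $x_i\ge Di^2/k^2$, we obtain $\Pr[\boldsymbol p>t]\le(2k/D)\sum_{i\ge1}i^{-2}\le6k/D=6q/t$. □

## 4. A MATCHING RANDOMIZED PRIORITY POLICY

The policy works with estimates of the truncated means. Let $r\ge1$ and $\Lambda=r^{1+\sqrt2}$. Consider numbers $a_j(t)$, defined for $t\ge\mu_j$, with $\tau_j(t)\le a_j(t)\le\mu_j$. We call them *$r$-adequate* if, for all $j$ and $t\ge\mu_j$, the error $\varepsilon=a_j(t)/\tau_j(t)$ satisfies at least one of the following conditions:

(E1) $\ \varepsilon\le\max\{4,\ r^2\mu_j/t\}$;

(E2) $\ \tau_j(st)\ge s\,a_j(t)$ for all $0<s\le\varepsilon/\Lambda$.

Thus a job may be greatly overestimated only if its mean is substantial, or if it creates substantial load on a smaller time scale. We shall see that an optimal policy pays for either.

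### 4.1 Valid inequalities

We first need inequalities for the expected completion times that remain strong when the machines are only rarely all blocked.

LEMMA 4.1. *Let $u>0$ and $0\le q_j\le\tau_j(u)/u$ for all $j$. Let $X$ be any finite sum of independent random variables with values in $[0,1]$. Then every policy satisfies*

$$\sum_jq_jE[\boldsymbol C_j]\ \ge\ u\,\Pr[X\ge m]\,\Big(\sum_jq_j-E[X]\Big).$$

PROOF. Choose $\beta_j\in[0,1]$ such that $z_j=\beta_j\min\{\boldsymbol p_j,u\}/u$ has mean $q_j$. Given the complete schedule, mark the jobs independently, job $j$ with probability $z_j$. The number $I$ of marked jobs is a sum of independent Bernoulli variables with means $q_j$.

At least $(I-m)^+$ pairs of marked jobs share a machine. The values $z_i$ of the jobs that precede $j$ on its machine add up to at most $\boldsymbol S_j/u$. Hence

$$E[(I-m)^+]\le\sum_jE[z_j\boldsymbol S_j]/u=\sum_jq_jE[\boldsymbol S_j]/u .$$

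Let $Y_j$ be independent Poisson variables with means $q_j$, and let $Y$ be their sum. We have $\Pr[Y_j\ge1]\le q_j$ and $E[(Y_j-1)^+]\le q_j^2/2\le q_j\mu_j/u$. Writing $Y_j=\mathbf 1\{Y_j\ge1\}+(Y_j-1)^+$, we get

$$E[(Y-m)^+]\le E[(I-m)^+]+\sum_jq_j\mu_j/u\le\sum_jq_jE[\boldsymbol C_j]/u. \tag{6}$$

Let $\delta=\sum_jq_j-E[X]$, which we may assume to be positive. For a convex function, the line through its values at 0 and 1 lies on or above the function on $[0,1]$, and on or below it at the integers. So its expectation does not decrease when a $[0,1]$-valued variable is replaced by a Poisson variable of the same mean. By Jensen's inequality, the same is true of the constant $\delta$. Replacing the summands of $X+\delta$ one at a time yields

$$\delta\Pr[X\ge m]\le E[(X+\delta-m)^+]\le E[(Y-m)^+].$$

The claim follows from (6). □

### 4.2 The policy

Jobs of weight zero are put last and ignored from now on. The policy resembles WSEPT with rounded ratios, except that a random sample of the jobs is demoted.

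A *level* is a number $\lambda=2^i$ with $i\in\mathbb Z$. For any $\lambda>0$, let

$$J_\lambda=\{j:\rho_j\ge\lambda\},\qquad V_\lambda=\frac1m\sum_{j\in J_\lambda}\mu_j,\qquad x_\lambda=\lambda mV_\lambda .$$

Let $M=2D^4$. A job of $J_\lambda$ is *active* at level $\lambda$ if $\rho_j<M\lambda$, and *heavy* otherwise. Let $T_\lambda$ be the set of integer powers of 2 in $[V_\lambda/D,\ D^2V_\lambda]$. For every level $\lambda$ and every $t\in T_\lambda$, perform the following two steps, with all random choices independent.

1. Partition the active jobs into classes. Those with $\mu_j>t$ form the *special* class. The others are grouped by the value of $\lfloor\log_2(w_j/a_j(t))\rfloor$.
2. In each class $c$, of total weight $w(c)$, *select* every job with probability $\min\{1,x_\lambda/w(c)\}$.

Let $K_\lambda$ consist of the jobs of $J_\lambda$ that are not selected at level $\lambda$ for any $t$. The *key* of job $j$ is the smallest level $\lambda$ with $j\notin K_\lambda$. It exists because $j$ is heavy at all sufficiently small levels and lies outside $J_\lambda$ for $\lambda>\rho_j$. The priority list sorts the jobs by nonincreasing key.

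Only $O(n\log D)$ levels have active jobs. So the list is computed from the estimates with a number of arithmetic operations polynomial in $n$ and $\log D$.

By (1), we have $\lambda\le w_j/a_j(t)<DM\lambda$ for the active jobs outside the special class. There are thus $O(\log D)$ classes for each of the $O(\log D)$ values of $t$. The expected weight selected at level $\lambda$ is therefore $O(\log^2D)\,x_\lambda$. Since $w(J_\lambda\setminus J_{2\lambda})\le2x_\lambda$ and $x_{2\lambda}\le2x_\lambda$, it follows that

$$E[w(J_\lambda\setminus K_{2\lambda})]=O(\log^2D)\,x_\lambda. \tag{7}$$

### 4.3 Performance analysis

For a set $K$ of jobs, let

$$\Phi(K)=\max\Big\{t\ge0:\ \sum_{j\in K}\min\{\boldsymbol p_j,t\}\ge mt\Big\}.$$

This is the water level of [von Aspern et al. 2026]; see also the free times of [Gupta et al. 2023]. By concavity, the defining inequality holds for all $t\le\Phi(K)$. Clearly $\Phi(K)\le\frac1m\sum_{j\in K}\boldsymbol p_j$. If all predecessors of $j$ in a priority list belong to $K$, then $\boldsymbol S_j\le\Phi(K)$, because they keep all machines busy until time $\boldsymbol S_j$.

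Let $C_j^*$ be the expected completion time of $j$ under an optimal policy, and put

$$Z_\lambda=\sum_{j\in J_\lambda}\min\{w_j,\ M\lambda\mu_j\}\,C_j^* .$$

Each job is active at $O(\log D)$ levels. Its coefficients at the levels where it is heavy add up to at most $2w_j$. Hence

$$\sum_\lambda Z_\lambda=O(\log D)\,Z^{OPT}. \tag{8}$$

The next lemma is the counterpart of the cascade in Section 3.

LEMMA 4.2. *If the estimates are $r$-adequate, then for every level $\lambda$ and every $t\in T_\lambda$,*

$$x_\lambda\,t\,\Pr[\Phi(K_\lambda)\ge t]\ \le\ 64\,r\,Z_\lambda+x_\lambda V_{D^2\lambda}.$$

PROOF. Measure time in units of $t$, and rescale $\lambda$ accordingly. Write $x=x_\lambda$, $\tau_j=\tau_j(1)$, and $a_j=a_j(1)$. Sums over a set $c$ of jobs are denoted by $\tau(c)$, and similarly for other quantities. A class is *large* if its weight exceeds $x$. Let $A$ consist of the heavy jobs and the jobs of the large classes. All other jobs of $J_\lambda$ are surely selected, so $K_\lambda\subseteq A$.

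Two cases are immediate. If $A\subseteq J_{D^2\lambda}$, Markov's inequality gives $\Pr[\Phi(K_\lambda)\ge1]\le V_{D^2\lambda}$. If the special class is large, then $Z_\lambda\ge x$. We exclude both cases from now on.

*Step 1: Normalizing the weights.* Some large class contains a job with $\rho_j<D^2\lambda$. By (1), all jobs $i$ of this class satisfy $w_i/a_i<2D^3\lambda$ and $\tau_i\ge a_i/D$. Therefore

$$\nu:=\max_{c\text{ large}}\frac{\tau(c)}{w(c)}\ \ge\ \frac1{M\lambda}.$$

Put $\xi=\nu x$ and $b_j=\nu\min\{w_j,M\lambda\mu_j\}$ for $j\in A$. Then $\tau(c)\le b(c)$ for every large class, and $\tau_j\le b_j$ for every heavy job.

Let $X$ be the sum of $\min\{\boldsymbol p_j,1\}$ over those jobs of $A$ that are not selected for this pair $(\lambda,t)$. It is a sum of independent $[0,1]$-valued variables, one for each job of $A$. The selection in a class attaining $\nu$ shows that $E[X]\le\tau(A)-\xi$. Moreover,

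$$\pi:=\Pr[X\ge m]\ \ge\ \Pr[\Phi(K_\lambda)\ge1].$$

We may assume $\pi>0$. Set $\zeta=Z_\lambda/(x\pi)$, so that

$$\sum_{j\in A}b_jC_j^*\le\pi\zeta\xi. \tag{9}$$

It suffices to derive a contradiction from the assumption $\zeta\le1/(64r)$.

*Step 2: Applying the valid inequalities.* Let $0<u\le1$ and $\theta\ge1$. Apply Lemma 4.1 with $q_j=\min\{\tau_j(u)/u,\ \theta b_j\}$ on $A$ and $q_j=0$ elsewhere. Together with (9), it gives

$$1+\frac1\xi\sum_{j\in A}(q_j-\tau_j)\ \le\ \frac{\theta\zeta}u. \tag{10}$$

For a large class $c$, let $\theta_c=\max_{j\in c}a_j/b_j$, and define

$$W(\theta)=\frac1\xi\sum_{c\text{ large},\ \theta_c\ge\theta}b(c).$$

Since $\tau_j(u)/u\ge\tau_j$, a term $q_j-\tau_j$ can be negative only if $\theta b_j<\tau_j$. Then $j$ is not heavy, and its class has $\theta_c\ge\theta$. As $\tau(c)\le b(c)$, the negative terms contribute at least $-W(\theta)$ to the left-hand side of (10).

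Let $R=32r$. Taking $u=1$ and $\theta=R$ in (10) shows that $W(R)\ge1/2$. Since $W$ is a nonincreasing, left-continuous step function, the product $W(\theta)\theta^{\sqrt2}$ attains its maximum over $[32,R]$ at some point $\hat\theta$. With $\hat W=W(\hat\theta)$, we have

$$\hat W\hat\theta^{\sqrt2}\ \ge\ R^{\sqrt2}/2. \tag{11}$$

*Step 3: Overestimated jobs.* Let $H$ be the set of jobs with $\tau_j\le2b_j$ in the large classes with $\theta_c\ge\hat\theta$. Since $\tau(c)\le b(c)$, these jobs carry at least half of $b(c)$ in each such class. So $b(H)\ge\xi\hat W/2$. Within a class, the ratios $a_j/b_j$ differ by a factor of at most 2. Hence every $j\in H$ satisfies

$$a_j\ge\hat\theta b_j/2\qquad\text{and}\qquad a_j/\tau_j\ge\hat\theta/4\ge8 .$$

One of (E1) and (E2) holds throughout a subset $H'\subseteq H$ with $b(H')\ge\xi\hat W/4>0$.

*Case (E1).* Here $\mu_j\ge\hat\theta/(4r^2)$ on $H'$. As $C_j^*\ge\mu_j$, inequality (9) gives $\zeta\ge\hat W\hat\theta/(16r^2)$. From (11) and $\hat\theta\le R$ we get $\hat W\hat\theta\ge R/2$. So $\zeta\ge1/r$, a contradiction.

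*Case (E2).* Choose

$$\theta=32\,(\hat\theta/32)^{2-\sqrt2},\qquad s=\frac{\hat\theta}{4\Lambda},\qquad u=\frac{s\hat\theta}\theta .$$

Then $32\le\theta\le\hat\theta$ and $u\ge s$. The maximality of $\hat\theta$ and the identity $\sqrt2(\sqrt2-1)=2-\sqrt2$ yield

$$W(\theta)\le\hat W(\hat\theta/\theta)^{\sqrt2}=\hat W\theta/32 .$$

For $j\in H'$, condition (E2) applies to $s$, so

$$\tau_j(u)/u\ \ge\ \tau_j(s)/u\ \ge\ sa_j/u\ \ge\ \theta b_j/2 .$$

This exceeds $\tau_j$, which forces $u<1$. So (10) applies to $u$ and $\theta$. On $H'$ we have $q_j-\tau_j\ge(\theta/2-2)b_j\ge\theta b_j/4$, and therefore

$$\frac{\theta\zeta}u\ \ge\ \frac{\theta\hat W}{16}-W(\theta)\ \ge\ \frac{\theta\hat W}{32}.$$

Using $\theta\le5\hat\theta^{2-\sqrt2}$, then (11), and finally $32^{\sqrt2}>128$, we conclude that

$$\zeta\ \ge\ \frac{\hat W\hat\theta^2}{128\Lambda\theta}\ \ge\ \frac{\hat W\hat\theta^{\sqrt2}}{640\Lambda}\ \ge\ \frac{(32r)^{\sqrt2}}{1280\,r^{1+\sqrt2}}\ >\ \frac1{10r}.$$

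This is again a contradiction. □

THEOREM 4.1. *With $r$-adequate estimates, the policy of Section 4.2 has expected cost $O(r\log^4D)\,Z^{OPT}$, for every number of machines.*

PROOF. If job $j$ has key $2\lambda$, then $j\in J_\lambda\setminus K_{2\lambda}$, and all its predecessors lie in $K_\lambda$. Thus

$$\sum_jw_j\boldsymbol S_j\le\sum_\lambda w(J_\lambda\setminus K_{2\lambda})\,\Phi(K_\lambda).$$

The two factors of each term are independent. By (7),

$$\sum_jw_jE[\boldsymbol S_j]\le O(\log^2D)\sum_\lambda x_\lambda E[\Phi(K_\lambda)]. \tag{12}$$

Every positive number is at most the sum of all integer powers of 2 that do not exceed it. So $E[\Phi(K_\lambda)]\le\sum_tt\Pr[\Phi(K_\lambda)\ge t]$, where $t$ ranges over all integer powers of 2. The terms with $t<V_\lambda/D$ add up to at most $2V_\lambda/D$. So do those with $t>D^2V_\lambda$, because $E[\Phi(K_\lambda)^2]\le DV_\lambda^2$. Lemma 4.2 covers the rest, and gives

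$$x_\lambda E[\Phi(K_\lambda)]\le4x_\lambda V_\lambda/D+O(\log D)\big(rZ_\lambda+x_\lambda V_{D^2\lambda}\big). \tag{13}$$

For any $\beta\ge1$, summing a geometric series and using (2) yields

$$\sum_\lambda m\lambda V_{\beta\lambda}^2\le\frac2{\beta m}\sum_{i,j}\mu_i\mu_j\min\{\rho_i,\rho_j\}\le\frac{4D}\beta Z^{OPT}.$$

With $\beta=1$, this says $\sum_\lambda x_\lambda V_\lambda\le4DZ^{OPT}$. With $\beta=1$ and $\beta=D^2$, the Cauchy–Schwarz inequality gives $\sum_\lambda x_\lambda V_{D^2\lambda}\le4Z^{OPT}$. Together with (8), the sum of (13) over all levels is $O(r\log^2D)\,Z^{OPT}$. Insert this into (12) and add $\sum_jw_j\mu_j\le Z^{OPT}$. □

### 4.4 Estimates from truncated means and from moments

THEOREM 4.2. *Let $k\ge0$, $r=D^{1/(2+(1+\sqrt2)k)}$, and $\Lambda=r^{1+\sqrt2}$. Given the $k$ shape parameters*

$$E\big[\min\{\boldsymbol p_j/\mu_j,\ r^2\Lambda^{i-1}\}\big],\qquad i=1,\dots,k,$$

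*a scheduler can achieve the guarantee $O(r\log^4D)$ with a randomized priority policy.*

PROOF. We construct $r$-adequate estimates, omitting the index $j$. Let $s_i=r^2\Lambda^{i-1}\mu$, so that $s_{k+1}=D\mu$. The scheduler knows $v_i:=\tau(s_i)$ for $i\le k$, and $v_{k+1}:=\mu$. By concavity if $i\le k$, and by (1) if $i=k+1$,

$$v_i/\tau(t)\le\max\{2,\ s_i/t\}\qquad\text{for }t\le s_i. \tag{14}$$

For $t\le s_1$, set $a(t)=v_1$. Then (E1) follows from (14). For $t>s_{k+1}$, set $a(t)=\mu$. Then $\varepsilon\le2$ by (1).

For $s_i<t\le s_{i+1}$, set $a(t)=\min\{v_{i+1},\ v_it/s_i\}$, which lies in $[\tau(t),\mu]$. If $\varepsilon\le2$, then (E1) holds. Otherwise (14) gives $\varepsilon\le s_{i+1}/t$. Every $0<s\le\varepsilon/\Lambda$ then satisfies $st\le s_i$, and hence $\tau(st)\ge v_ist/s_i\ge s\,a(t)$. This is (E2), and Theorem 4.1 applies. □

THEOREM 4.3. *On instances with $\boldsymbol p_j\le D\mu_j$ for all $j$, a scheduler that is given the first $k\ge1$ moments can achieve the guarantee $O((1+\sqrt D/k)\log^4D)$ with a randomized priority policy.*

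PROOF. Fix a job and $t\ge\mu$, and let $s=\max\{t,D\mu/k^2\}$. Let $P(y)=\mathsf T_k(1-2y/(D\mu))$, where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Then $|P|\le1$ on $[0,D\mu]$. Since $\mathsf T_k(1+z)\ge1+k^2z$ for $z\ge0$, we have $P(-s)\ge3$. Hence

$$Q(y)=\frac{3sy}{s+y}\Big(1-\frac{P(y)}{P(-s)}\Big)$$

is a polynomial of degree $k$ with $\min\{y,s\}\le Q(y)\le4\min\{y,s\}$ on $[0,D\mu]$.

The scheduler can compute $a(t)=\min\{\mu,E[Q(\boldsymbol p)]\}$ from the moments, and

$$\tau(t)\le a(t)\le4\tau(s)\le4(s/t)\,\tau(t).$$

So (E1) holds with $r=\max\{1,2\sqrt D/k\}$, and Theorem 4.1 applies. □

## 5. CONCLUDING REMARKS

With the input used by Möhring, Schulz, and Uetz, the order $\sqrt\Delta$ attained by WSEPT cannot be improved by any policy, and higher moments do not change this. One truncated mean per job lowers the exponent to $1/(3+\sqrt2)$, and no other single shape parameter gives a smaller exponent.

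Several questions remain. We have not determined the exponents for a fixed number of machines. The lower bounds also apply when release dates are allowed, but the upper bounds are proved only without them. We do not claim that the two bounds of Theorem 3.2 are tight. Finally, it is open whether the factor $\log^4D$ can be removed for fixed $k\ge1$, as it can for $k=0$.
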